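\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GMW}{\mathit{GMW}}
\newcommand{\PoA}{\mathit{PoA}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Price of Anarchy Bound\\ for Delegated Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Trading Post mechanism when every bidder represents a group of individuals and holds one unit of artificial currency per member. The main theorem of Aggarwal, Mertzanidis, Psomas, and Wang bounds its Price of Anarchy for the generalized $p$-mean objectives by $(1+\max_c |I_c|/n)\,\ell$. Here $|I_c|/n$ is the fraction of the population represented by bidder $c$, and $\ell$ is the rank of the valuation matrix times its incoherence. We give a self-contained proof, less than a page long, of the stronger bound $\ell$. The proof treats all $p\in[-\infty,1]$ at once, and uses only one explicit deviation, the Cauchy--Schwarz inequality, and the power mean inequality. The same deviation recovers their bound of $2$ for Nash social welfare. Finally, we show that the bound $\ell$ is tight for utilitarian and for egalitarian social welfare at every integer $\ell\ge2$; the previous lower bound was $\Omega(\sqrt{\ell})$.
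\end{abstract}

\section{Introduction}

In many allocation systems, those who bid are not those who consume. At Feeding America, for instance, food banks compete for donations with an artificial currency and pass what they win on to the people they serve~\cite{Pre22}. Aggarwal, Mertzanidis, Psomas, and Wang~\cite{AMPW24} modeled this as a game among \emph{centers}, each of which maximizes the $p$-mean of its own members' utilities. They showed that, with budgets proportional to population, the welfare lost at an equilibrium of the Trading Post mechanism is controlled by a single parameter $\ell$ of the valuation matrix. The goal of this paper is to prove their theorem as simply as possible.

\subsection{Our contribution}

Let $I_c$ be the set of individuals represented by center $c$, let $n$ be the total number of individuals, and let $m$ be the number of items. The main theorem of~\cite{AMPW24} (Theorem~3 there) states that
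\begin{equation}\label{eq:old}
\PoA_{p,\ell}(\text{Trading Post})\le\Big(1+\max_{c}\frac{|I_c|}{n}\Big)\,\ell
\qquad\text{for all } p\le 1,\ p\ne0 .
\end{equation}
We prove, under the same hypotheses, that the Price of Anarchy is at most $\ell$ for all $p\in[-\infty,1]$ (Theorem~\ref{thm:main}). The argument tracks one number, the largest value $a$ that any individual has for any item. No allocation has welfare above $ma/n$. A center that bids in proportion to its rivals' bids can give each of its members utility $1/(na)$. The ratio of the two is $ma^2$, and $ma^2\le\ell$.

These two welfare estimates, with $\sqrt{\ell/m}$ in place of $a$, also underlie the original proof, which is the only earlier proof of~\eqref{eq:old} that we know. The simplification lies in how they are reached.
\begin{itemize}
\item The original deviation is defined through the root $\beta_c$ of an auxiliary equation, and $\beta_c$ is then estimated in a separate computation. Our deviation is explicit, and one inequality verifies it, including on items for which no rival bids.
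\item The original proof compares the equilibrium with the equal split center by center, and adds up $p$-th powers according to the sign of $p$. We give all centers the \emph{same} lower bound, which passes directly to any mean.
\item The original proof compares the equal split with the optimum through three lemmas \cite[Lemmas~3--5]{AMPW24}, which use a singular value decomposition, an exchange argument, and the minimizer of a non-convex program. Each of these becomes a one-line inequality.
\end{itemize}

The same deviation gives a few-line proof of the companion bound of $2$ for $p=0$ \cite[Theorem~4]{AMPW24} (Theorem~\ref{thm:nash}).

We then show that the short argument gives the best possible bound. For $p=1$ and $p=-\infty$, the Price of Anarchy equals $\ell$ for every integer $\ell\ge2$ (Theorem~\ref{thm:lower}). This closes the gap between~\eqref{eq:old} and the $\Omega(\sqrt\ell)$ lower bounds of \cite[Theorems~5 and~6]{AMPW24}. The upper bounds do not depend on this part.

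\subsection{Related Work}

\paragraph{The Trading Post Mechanism.}
The mechanism is due to Shapley and Shubik~\cite{SS77}. Bidding in proportion to the other players' bids, in order to secure a proportional share of every item, is a known idea: Feldman, Lai, and Zhang~\cite[Section~3.2]{FLZ05} use it for equal budgets. Caballero et al.~\cite[Lemma~1]{CBVC17} use it for network operators with unequal budgets who bid on behalf of their users, a setting close to the present one. Br\^anzei, Gkatzelis, and Mehta~\cite{BGM22} prove proportionality of equilibria, as well as a Price of Anarchy bound of $2$ for Nash social welfare with concave valuations. Our proof of Theorem~\ref{thm:nash}, like the one in~\cite{AMPW24}, follows their plan of averaging utility ratios with the budgets as weights.

\paragraph{Deviations in Proportional Allocation.}
The inequality in our Lemma~\ref{lem:deviation} is implicit in the Nash social welfare analyses of~\cite{BGM22,AMPW24}. We derive it from bids of the form ``target share times rivals' total bid,'' which Christodoulou, Sgouritsa, and Tang~\cite{CST15} use for proportional allocation with money. Cai, Li, and Wu~\cite{CLW26} prove a similar explicit guarantee for sets of items, in a Bayesian setting with artificial currency. We therefore claim no novelty for the deviation itself.

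\paragraph{Matrix Completion.}
The notion of coherence comes from the work of Cand\`es and Recht~\cite{CR12}, and was brought to this problem in~\cite{AMPW24}. We need one consequence of it, the entrywise bound of \cite[Lemma~3]{AMPW24}. Our Lemma~\ref{lem:entry} is their Cauchy--Schwarz argument in coordinate-free form.

\section{Preliminaries}

We use the model of~\cite{AMPW24}. There are $m$ divisible items and $n$ individuals. Individual $i$ has value $A_{j,i}\ge0$ for item $j$, and each column $A^{(i)}$ of the $m\times n$ matrix $A$ satisfies $\norm{A^{(i)}}_2=1$. An allocation $y\ge0$ is feasible if $\sum_i y_{j,i}\le1$ for every $j$, and it gives individual $i$ utility $u_i(y)=\sum_j A_{j,i}y_{j,i}$. The individuals are partitioned into nonempty sets $I_1,\dots,I_C$, one per center, and we write $n_c=|I_c|$.

\vspace{2mm}
\noindent\textbf{Generalized Means.}
Fix $p\in[-\infty,1]$. The $p$-mean of $z_1,\dots,z_k\ge0$ is $(\frac1k\sum_i z_i^p)^{1/p}$. It is read as the geometric mean for $p=0$, as the minimum for $p=-\infty$, and as $0$ if $p\le0$ and some $z_i=0$. Let $\GMW_p(y)$ be the $p$-mean of all $n$ utilities, and $\GMW_{c,p}(y)$ the $p$-mean of the utilities in $I_c$. We use three standard facts.
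\begin{enumerate}
\item[(M1)] The $p$-mean is nondecreasing and homogeneous of degree one, and the $p$-mean of $z,\dots,z$ is $z$.
\item[(M2)] The $p$-mean is at most the arithmetic mean (the power mean inequality).
\item[(M3)] By regrouping terms, $\GMW_p(y)$ is the $p$-mean of the numbers $\GMW_{c,p}(y)$ with weights $n_c/n$. In particular, it is at least the smallest of them.
\end{enumerate}

\noindent\textbf{The Trading Post Mechanism.}
Center $c$ places bids $b_{j,c}\ge0$ with $\sum_j b_{j,c}\le n_c$.\footnote{In~\cite{AMPW24} a center may exceed its budget, and then receives nothing. This never happens in equilibrium, since small positive bids on all items yield positive utility.} Let $\pi_j=\sum_c b_{j,c}$ be the total bid on item $j$, and let $q_{j,c}=\pi_j-b_{j,c}$ be the total bid of $c$'s rivals. Center $c$ receives the fraction $b_{j,c}/\pi_j$ of item $j$; our proofs do not depend on what happens to items with $\pi_j=0$. The center divides its bundle $x\in[0,1]^m$ among its members so as to maximize the $p$-mean of their utilities. This maximum, denoted $V_c(x)$, is its payoff. By (M1), $V_c$ is nondecreasing and $V_c(\lambda x)\ge\lambda V_c(x)$ for $\lambda\in[0,1]$.

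\vspace{2mm}
\noindent\textbf{Matrix Coherence.}
Let $r$ be the rank of $A$, let $P$ be the orthogonal projection onto its column space, and let $e_1,\dots,e_m$ be the standard basis of $\R^m$. The matrix $A$ is \emph{$\mu_0$-incoherent} if $\frac mr\max_j\norm{Pe_j}_2^2\le\mu_0$. The class $\mathcal W_\ell$ consists of the instances for which this holds with $\mu_0 r=\ell$, that is,
\begin{equation}\label{eq:incoherence}
\norm{Pe_j}_2^2\le \ell/m\qquad\text{for all } j\in[m].
\end{equation}

\noindent\textbf{Price of Anarchy.}
$\PoA_{p,\ell}(\text{Trading Post})$ is the supremum of $\GMW_p(y)/\GMW_p(\tilde y)$ over all instances in $\mathcal W_\ell$, all feasible allocations $y$, and all allocations $\tilde y$ that arise at a pure Nash equilibrium.

\section{The Trading Post Mechanism}

Sections~\ref{sec:incoherence} and~\ref{sec:upper} contain the complete proofs of the upper bounds. Section~\ref{sec:lower} gives the matching lower bounds.

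\subsection{Implications of Incoherence}\label{sec:incoherence}

\begin{lemma}\label{lem:entry}
For every instance in $\mathcal W_\ell$, the largest entry $a$ of $A$ satisfies $ma^2\le\ell$.
\end{lemma}

\begin{proof}
The projection $P$ is symmetric and fixes the unit vector $A^{(i)}$. By Cauchy--Schwarz and~\eqref{eq:incoherence},
\[
A_{j,i}=\langle e_j,PA^{(i)}\rangle=\langle Pe_j,A^{(i)}\rangle\le\norm{Pe_j}_2\le\sqrt{\ell/m}.\qedhere
\]
\end{proof}

\subsection{Price of Anarchy: Upper Bounds}\label{sec:upper}

Fix a pure Nash equilibrium, with bids $b$ and allocation $\tilde y$. The next lemma compares a center's equilibrium payoff with its value for an arbitrary bundle.

\begin{lemma}\label{lem:deviation}
For every center $c$ and every $x\in[0,1]^m$,
\[
V_c(x)\le\Big(1+\frac1{n_c}\sum_j q_{j,c}\,x_j\Big)\,\GMW_{c,p}(\tilde y).
\]
\end{lemma}

\begin{proof}
Take any $s>\frac1{n_c}\sum_j q_{j,c}x_j$. Then $c$ can afford to bid some $z_j>q_{j,c}x_j/s$ on every item $j$. These bids are positive and satisfy $x_j(z_j+q_{j,c})\le(1+s)z_j$, so they win a share
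\[
\frac{z_j}{z_j+q_{j,c}}\ge\frac{x_j}{1+s}
\]
of each item $j$. The deviation is not profitable, so $\GMW_{c,p}(\tilde y)\ge V_c(x)/(1+s)$. Now let $s$ decrease to $\frac1{n_c}\sum_j q_{j,c}x_j$.
\end{proof}

The main theorem follows by taking $x$ to be the bundle $\mathbf 1=(1,\dots,1)$ of all items.

\begin{theorem}\label{thm:main}
$\PoA_{p,\ell}(\text{Trading Post})\le\ell$ for all $p\in[-\infty,1]$. In particular, \eqref{eq:old} holds.
\end{theorem}

\begin{proof}
Let $a$ be the largest entry of $A$. Every individual $i$ has $\sum_jA_{j,i}\ge\sum_jA_{j,i}^2/a=1/a$, so dividing $\mathbf 1$ equally within $I_c$ shows that $V_c(\mathbf 1)\ge1/(n_ca)$. The rivals of $c$ bid at most $n-n_c$ in total, so Lemma~\ref{lem:deviation} gives
\[
\GMW_{c,p}(\tilde y)\ge\frac{n_c}{n}\,V_c(\mathbf 1)\ge\frac1{na}\qquad\text{for every center } c.
\]
By (M3), $\GMW_p(\tilde y)\ge1/(na)$. On the other hand, by (M2), every feasible $y$ has
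\[
\GMW_p(y)\le\frac1n\sum_{j}\sum_i A_{j,i}\,y_{j,i}\le\frac{ma}{n}.
\]
Hence $\GMW_p(y)/\GMW_p(\tilde y)\le ma^2$, which is at most $\ell$ by Lemma~\ref{lem:entry}.
\end{proof}

For Nash social welfare, we instead take $x$ to be the center's bundle in the benchmark allocation.

\begin{theorem}\label{thm:nash}
$\PoA_{0,\ell}(\text{Trading Post})\le2$ for all $\ell$.
\end{theorem}

\begin{proof}
Let $y$ be feasible, and put $x_{j,c}=\sum_{i\in I_c}y_{j,i}$ and $\rho_c=1+\frac1{n_c}\sum_jq_{j,c}x_{j,c}$. Since $y$ is one way of dividing the bundle $(x_{j,c})_j$ within $I_c$, Lemma~\ref{lem:deviation} gives $\GMW_{c,0}(y)\le\rho_c\,\GMW_{c,0}(\tilde y)$. By (M3) and the weighted AM--GM inequality,
\[
\frac{\GMW_0(y)}{\GMW_0(\tilde y)}\le\prod_c\rho_c^{\,n_c/n}\le\sum_c\frac{n_c}{n}\,\rho_c=1+\frac1n\sum_j\sum_cq_{j,c}\,x_{j,c}\le1+\frac1n\sum_j\pi_j\le2 .
\]
The last two steps use $q_{j,c}\le\pi_j$, $\sum_cx_{j,c}\le1$, and the fact that the budgets add up to $n$.
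\end{proof}

\subsection{Price of Anarchy: Lower Bounds}\label{sec:lower}

To construct bad equilibria, we choose the bids first and read the valuations off the usual first-order condition (see \cite[Section~3]{FLZ05}).

\begin{lemma}\label{lem:construct}
Let $b$ be a profile of nonnegative integer bids in which every center places a positive bid and every item receives at least two positive bids. Let center $c$ represent $n_c=\sum_jb_{j,c}$ individuals, each of whose valuation is the unit vector $v_c$ in the direction
\[
\sum_{j:\,b_{j,c}>0}\frac{\pi_j^2}{q_{j,c}}\,e_j .
\]
Then $b$ is a pure Nash equilibrium for every $p\in[-\infty,1]$.
\end{lemma}

\begin{proof}
The members of $c$ are identical, so an equal division is optimal by (M1) and (M2), and $V_c(x)=\langle v_c,x\rangle/n_c$. The payoff from bidding $z$ is therefore a fixed positive multiple of
\[
F(z)=\sum_{j:\,b_{j,c}>0}\frac{\pi_j^2}{q_{j,c}}\cdot\frac{z_j}{z_j+q_{j,c}} .
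\]
The $j$-th term is concave in $z_j$ and has derivative $1$ at $z_j=b_{j,c}$. So replacing the bids of $c$ by any $z$ within its budget increases $F$ by at most $\sum_{j:\,b_{j,c}>0}(z_j-b_{j,c})\le n_c-n_c=0$.
\end{proof}

\begin{theorem}\label{thm:lower}
$\PoA_{p,\ell}(\text{Trading Post})=\ell$ for $p\in\{1,-\infty\}$ and every integer $\ell\ge2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, only the lower bound is needed. We apply Lemma~\ref{lem:construct} to two bid profiles on $m=\ell$ items, each depending on an integer $k\ge2$, and let $k\to\infty$. In both profiles, for every item $j$ some center bids on $j$ alone, and so has valuation $e_j$. Hence $P$ is the identity, $r=\ell$, $\mu_0=1$, and the instance lies in $\mathcal W_\ell$.

\vspace{2mm}
\noindent\textbf{Case $p=1$.}
For each item there is a one-member center that bids $1$ on it. One further center bids $k^2-1$ on item $1$ and $k-1$ on each other item. Its valuation $v$ is proportional to $(k^4,k^2,\dots,k^2)$, so $v\to e_1$. Each one-member center wins at most $1/k$ of its item, so the sum of all utilities at the equilibrium is at most $\norm{v}_1+\ell/k\to1$. Giving each item to its one-member center yields a sum of $\ell$.

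\vspace{2mm}
\noindent\textbf{Case $p=-\infty$.}
Center $1$ bids $k^3$ on item $1$. For $j=2,\dots,\ell$, center $j$ bids $k^3$ on item $1$ and $k^2-1$ on item $j$, and a one-member center $j'$ bids $1$ on item $j$. The valuation of center $j\ge2$ is proportional to $\frac{\ell^2}{\ell-1}k^3e_1+k^4e_j$, so its members value item $j$ at some $\alpha_k\le1$ with $\alpha_k\to1$.

At the equilibrium, the $k^3$ members of center $1$ share a $1/\ell$ fraction of item $1$, so the minimum utility is at most $1/(\ell k^3)$. Suppose that we instead divide item $1$ equally within center $1$, and each item $j\ge2$ equally among the $k^3+k^2$ members of centers $j$ and $j'$. Then everyone has utility at least $\alpha_k/(k^3+k^2)$. The ratio is at least $\ell\,\alpha_k\,k/(k+1)$, which tends to $\ell$.
\end{proof}

\begin{thebibliography}{AMPW24}

\bibitem[AMPW24]{AMPW24}
Gagan Aggarwal, Marios Mertzanidis, Alexandros Psomas, and Di Wang.
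\newblock Mechanism design with delegated bidding.
\newblock arXiv:2409.19087, 2024.

\bibitem[BGM22]{BGM22}
Simina Br\^anzei, Vasilis Gkatzelis, and Ruta Mehta.
\newblock Nash social welfare approximation for strategic agents.
\newblock {\em Operations Research}, 70(1):402--415, 2022.

\bibitem[CBVC17]{CBVC17}
Pablo Caballero, Albert Banchs, Gustavo de Veciana, and Xavier Costa-P\'erez.
\newblock Network slicing games: Enabling customization in multi-tenant networks.
\newblock In {\em IEEE INFOCOM}, 2017. Numbering as in arXiv:1612.08446.

\bibitem[CLW26]{CLW26}
Yang Cai, Yingkai Li, and Jinzhao Wu.
\newblock Artificial currency and separate selling: A constant approximation for consumer surplus.
\newblock arXiv:2611.14509, 2026.

\bibitem[CR12]{CR12}
Emmanuel Cand\`es and Benjamin Recht.
\newblock Exact matrix completion via convex optimization.
\newblock {\em Communications of the ACM}, 55(6):111--119, 2012.

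\bibitem[CST15]{CST15}
George Christodoulou, Alkmini Sgouritsa, and Bo Tang.
\newblock On the efficiency of the proportional allocation mechanism for divisible resources.
\newblock In {\em International Symposium on Algorithmic Game Theory}, pages 165--177, 2015.

\bibitem[FLZ05]{FLZ05}
Michal Feldman, Kevin Lai, and Li Zhang.
\newblock A price-anticipating resource allocation mechanism for distributed shared clusters.
\newblock In {\em ACM Conference on Electronic Commerce}, 2005. Numbering as in arXiv:cs/0502019.

\bibitem[Pre22]{Pre22}
Canice Prendergast.
\newblock The allocation of food to food banks.
\newblock {\em Journal of Political Economy}, 130(8):1993--2017, 2022.

\bibitem[SS77]{SS77}
Lloyd Shapley and Martin Shubik.
\newblock Trade using one commodity as a means of payment.
\newblock {\em Journal of Political Economy}, 85(5):937--968, 1977.

\end{thebibliography}

\end{document}
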